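# HOW LOW CAN LOCAL EDITING GO? THE EXACT APPROXIMATION THRESHOLD OF THE LINEAR LEAKAGE FLOOR IN VERTICAL FEDERATED UNLEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When an institution leaves a vertical federation, the remaining parties can edit their own embeddings to hide what they still reveal about it. A deletion claim should say how close the edit comes to the *floor*, the least leakage attainable at the required utility. The floor has a closed form at full utility. At lower utility, existing solvers search without a bound on their distance from it.

We determine how well the floor can be computed when each party applies a linear map and independent noise, and utility and leakage are measured by linear least squares. The answer is $\kappa$, the condition number of the embedding covariance after each party rescales its own block. One semidefinite program gives a checkable lower bound and an edit that meets the utility requirement while leaking at most $\kappa$ times that bound. For every $\kappa>1$ and every utility level strictly between zero and full, any smaller factor is NP-hard when the number of parties is unbounded. More generally, unless P = NP, a polynomial-time solver can come within a factor $\alpha$ in utility odds and $\beta$ in leakage odds if and only if $\alpha\beta\ge\kappa$. For Gaussian data and a linear task read-out, the guarantee and the hardness of the floor extend to arbitrary nonlinear local adapters and arbitrary decoders under squared error.

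## 1 INTRODUCTION

In vertical federated learning, institutions hold different features of the same people. These features are correlated, so a departed institution's signal survives in the embeddings of those who stay. The CLEAVE paper (Anonymous, 2027) proposes to remove it with one adapter per retained party, and asks for a certificate that reports the lowest leakage attainable at the required utility.

That paper computes this floor at full utility. Its experiments run at utility ratio $0.85$, where it reports only the best candidates found. In one sweep $21.7\%$ of requests go unmet, and the search cannot tell whether they were infeasible. The first question is therefore: ***I) Can a federation prove that no local edit leaks less than a stated level?***

The edit problem is nonconvex. CLEAVE freezes a matrix inverse to generate candidates, and Wang et al. (2021) use alternating optimization for the analogous problem in sensor networks. Neither gives an approximation ratio. The second question is: ***II) Can an efficient editor come provably close to the floor?***

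Any remaining gap might be blamed on the solver, or on the use of linear adapters. The third question is: ***III) How much of that gap is unavoidable?***

We answer all three in terms of the block condition number $\kappa$, which depends only on correlations between parties. Edits are linear with independent noise, and decoding is linear, unless stated otherwise.

❶ ***A Certified Floor.*** A semidefinite program computes a lower bound $\lambda(\tau)$ on the leakage of every local edit with utility $\tau$. For Gaussian data and a linear read-out, it also bounds every nonlinear local adapter (Theorem 3).

❷ ***An Editor with a Guarantee.*** The same program yields an edit with utility at least $\tau$ and leakage at most $\kappa\lambda/(1+(\kappa-1)\lambda)$. This holds for any number of parties and any dimensions (Theorem 3).

❸ ***The Exact Threshold.*** With unboundedly many parties, no polynomial-time method improves the factor $\kappa$ unless P = NP. No efficiently checkable certificate improves it unless NP = coNP (Theorem 7).

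## 2 PRELIMINARIES

**Federations.** The retained parties hold centered embeddings $H=(H_1,\dots,H_m)\in\mathbb R^d$ with covariance $\Sigma\succ0$. The label $y$ and the footprint $Z$ of the deleted unit are centered vectors. Their covariances $B=\Sigma_{Hy}$ and $C=\Sigma_{HZ}$ are nonzero. Our algorithms receive $(\Sigma,B,C)$ and the partition into blocks.

**Local edits.** Party $c$ releases $A_cH_c+\xi_c$, where $A_c$ is square and $\xi_c$ is independent centered noise of covariance $N_c$. Let $A,N$ be the block-diagonal assemblies and put $Q=A^\top(A\Sigma A^\top+N)^+A$. Utility and leakage are the energies that linear least squares explains, relative to the unedited embeddings:

$$
u=\frac{\mathrm{Tr}(B^\top QB)}{\mathrm{Tr}(B^\top\Sigma^{-1}B)},\qquad 
\ell=\frac{\mathrm{Tr}(C^\top QC)}{\mathrm{Tr}(C^\top\Sigma^{-1}C)}.\tag{1}
$$

The **floor** is $\varepsilon(\tau)=\inf\{\ell:u\ge\tau\}$. CLEAVE's linear edits are the *noiseless* ones, with $N=0$.

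**Wider classes.** A *general adapter* lets each party release any square-integrable finite-dimensional function of its block and its private randomness. Its utility is still that of the best affine read-out. Under *time-sharing*, a public coin selects the edit or adapter. The read-out and the decoder see the coin, so $u$ and $\ell$ are averaged. Parties share no secret randomness.

**Conditioning.** A federation is *$\kappa$-conditioned* if it comes with a block-diagonal $D$ satisfying $D\preceq\Sigma\preceq\kappa D$. Replacing $H$ by $D^{-1/2}H$ is a local operation, so we assume

$$
I\preceq\Sigma\preceq\kappa I.\tag{2}
$$

Uncorrelated blocks allow $\kappa=1$. Two blocks with top canonical correlation $\rho$ allow $\kappa=(1+\rho)/(1-\rho)$.

**Odds.** The odds $x/(1-x)$ of an explained share form a signal-to-noise ratio. The map

$$
\phi_\gamma(x)=\frac{\gamma x}{1+(\gamma-1)x}\tag{3}
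$$

multiplies the odds by $\gamma$, so $\phi_\gamma\circ\phi_{\gamma'}=\phi_{\gamma\gamma'}$. It is convex for $\gamma\le1$. For $\gamma\ge1$ it is concave and at most $\gamma x$.

**Solvers.** Let $\alpha,\beta\ge1$. An *$(\alpha,\beta)$-solver* receives a request $(\tau,\varepsilon)$ that some local edit meets. It returns a local edit with $u\ge\phi_{1/\alpha}(\tau)$ and $\ell\le\phi_\beta(\varepsilon)$.

**Observation 1**

*Already for two parties, the floor can lie above its convex envelope by a factor $\kappa$ in odds.*

Give each party one coordinate. Let $\Sigma$ have eigenvalue $1$ on $B=(1,1)^\top$ and $\kappa$ on $C=(1,-1)^\top$. Noise variances $n\pm\delta$ give

$$
\frac{1-u}{u}=n-\frac{\delta^2}{\kappa+n}\ \ge\ n-\frac{\delta^2}{1+n}=\kappa\,\frac{1-\ell}{\ell},
$$

with equality at $\delta=0$. Dropped coordinates are limiting cases. Hence $\varepsilon(\tau)=\phi_\kappa(\tau)$, while time-sharing between the identity and zero edits leaks only $\tau$.

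## 3 METHODOLOGY

### 3.1 FRAMEWORK OVERVIEW

We describe an edit by a block-diagonal matrix $T$ that says how much of each direction is kept. The discarded part is replaced by noise of scale $s$. Utility is concave in $T$ at scale $1$, and leakage is convex in $T$ at scale $\kappa$. **Two-Scale Relaxation** evaluates each at its own scale. **Noise Calibration** deploys the solution at a single scale. **Floor Certification** lets an auditor check the lower bound. Formal statements and proofs are in Appendix B.

### 3.2 TWO-SCALE RELAXATION

**Motivation.** When $T$ is a projector, the noise occupies only discarded directions and its scale is irrelevant. We are therefore free to extend utility and leakage to fractional $T$ at different scales.

**The family of edits.** Let $\mathcal T$ be the set of block-diagonal symmetric matrices with $0\preceq T\preceq I$. For $s\ge1$, the edit $(T,s)$ releases

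$$
T^{1/2}H+\sqrt s\,(I-T)^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I).\tag{4}
$$

Write $Q_s(T)$, $u_s(T)$ and $\ell_s(T)$ for its quantities in Eq. (1). With $G=(\Sigma-I)^{1/2}$ and $F=(\kappa I-\Sigma)^{1/2}$, Lemma 1 gives

$$
\begin{aligned}
b^\top Q_1(T)b&=\min_r\big\{(b-Gr)^\top T(b-Gr)+\|r\|^2\big\},\\
b^\top Q_\kappa(T)b&=\max_r\big\{\kappa^{-1}(b+Fr)^\top T(b+Fr)-\|r\|^2\big\}.
\end{aligned}\tag{5}
$$

The first is a minimum of affine functions of $T$, and the second is a maximum of such functions.

**The program.** It follows that

$$
\lambda(\tau)=\min\{\ell_\kappa(T):\ T\in\mathcal T,\ u_1(T)\ge\tau\}\tag{6}
$$

is a convex program. It is semidefinite, because $X\preceq Q_1(T)$ and $Y\succeq Q_\kappa(T)$ are equivalent, by Schur complements, to

$$
\begin{pmatrix}T-X&TG\\GT&I+GTG\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}\kappa Y-T&TF\\FT&\kappa I-FTF\end{pmatrix}\succeq0 .
$$

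Lemma 2 assigns to every local edit a matrix $T$ with $u\le u_1(T)$ and $\ell\ge\ell_\kappa(T)$. Thus $\lambda(\tau)$ lies below the floor.

### 3.3 NOISE CALIBRATION

**Motivation.** The relaxation shows the task weak noise and the attacker strong noise, but a deployed edit must show both the same release.

**One scale.** Let $T$ solve Eq. (6). For any $s\in[1,\kappa]$, the edit $(T,s)$ satisfies

$$
u\ge\phi_{1/s}(\tau),\qquad \ell\le\phi_{\kappa/s}(\lambda(\tau)).\tag{7}
$$

Deployment takes one message per party, carrying its block of the edit. The choice $s=1$ meets the utility requirement and gives

$$
\boxed{\ \lambda(\tau)\ \le\ \varepsilon(\tau)\ \le\ \phi_\kappa(\lambda(\tau))\ \le\ \kappa\,\lambda(\tau).\ }\tag{8}
$$

The interval $[\lambda,\phi_\kappa(\lambda)]$ has width at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. A joint editor is the case $m=1$, $\kappa=1$, where the program is exact. Subtracting its value gives an interval for the cost of locality, the analogue for noisy edits of CLEAVE's *federation surcharge*.

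**Several requests.** The matrix in Lemma 2 does not depend on $B$ or $C$. Each further task or footprint therefore adds one convex constraint, and one edit meets all of them with the slacks in Eq. (7).

### 3.4 FLOOR CERTIFICATION

**Motivation.** An auditor should be able to check the bound without trusting the solver.

**The certificate.** The federation publishes $T\in\mathcal T$ and a multiplier $\nu\ge0$. Let $\Gamma$ be the block-diagonal gradient of $J=\ell_\kappa+\nu(\tau-u_1)$ at $T$. Then

$$
\lambda(\tau)\ \ge\ J(T)-\mathrm{Tr}(\Gamma T)+\big(\text{sum of the negative eigenvalues of }\Gamma\big).\tag{9}
$$

Checking this takes only matrix inversions and eigendecompositions. A request whose leakage target lies below the right-hand side is provably infeasible.

## 4 OPTIMALITY

### 4.1 HARD FEDERATIONS

Observation 1 shows that Eq. (8) is tight for our relaxation. To rule out all other efficient methods, we construct federations around a subspace of functions. The covariance favors task read-outs inside the subspace and attacks outside it.

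If the subspace contains a centered sparse indicator, keeping the indicated parties helps the task and hinders the attacker. In the opposite case, every function in the subspace is nearly symmetric about zero. The attacker can then take the absolute values of the task's read-out weights and recover almost as much energy as the task does. Deciding which case holds is NP-hard.

### 4.2 RESULTS

Fix $\kappa>1$ and let the number of parties grow. Theorem 7 shows that, unless P = NP,

$$
\boxed{\ \text{a polynomial-time }(\alpha,\beta)\text{-solver exists}\iff\alpha\beta\ge\kappa.\ }\tag{10}
$$

It also shows that approximating the floor within any factor below $\kappa$ is NP-hard at every fixed $\tau\in(0,1)$. The hard instances are Gaussian, with one coordinate per party and labels and footprints of constant dimension. They remain hard if the floor is taken over noiseless edits, time-shared edits or general adapters.

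The absolute uncertainty need not be small either. Theorem 8 uses a scalar label and a scalar footprint that a joint editor separates perfectly. It is NP-hard to decide whether local editing achieves $\ell+(1-u)=O(\kappa^{-1/2})$ or always pays an absolute constant.

## 5 CONCLUSION

Under second-order metrics, the floor of linear edits with local noise can be certified and approached within the factor $\kappa$. With unboundedly many parties, that factor is optimal unless P = NP. For Gaussian embeddings and a linear read-out, no nonlinear adapter improves on the computed edit by more than the same factor. We do not settle whether a fixed number of parties permits a better ratio.

## REFERENCES

Anonymous. Is retraining enough? Coordinated local editing for certified vertical federated unlearning. Submitted to *ICLR*, 2027.

N. Belrose, D. Schneider-Joseph, S. Ravfogel, R. Cotterell, E. Raff, and S. Biderman. LEACE: Perfect linear concept erasure in closed form. In *NeurIPS*, 2023.

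J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. In *FOCS*, 2015. arXiv:1412.4413.

*Coordinated concept erasure for multimodal similarity models.* arXiv:2612.44042.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. In *SODA*, 2012.

P. L. Hammer and A. A. Rubin. Some remarks on quadratic programming with 0–1 variables. *RAIRO*, 4, 1970.

S. Liu, S. P. Chepuri, M. Fardad, E. Masazade, G. Leus, and P. K. Varshney. Sensor selection for estimation with correlated measurement noise. *IEEE Trans. Signal Process.*, 2016. arXiv:1508.03690.

A. Montanari and E. Richard. Non-negative principal component analysis: Message passing algorithms and sharp asymptotics. *IEEE Trans. Inf. Theory*, 2016. arXiv:1406.4775.

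M. Mutný, M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. In *AISTATS*, 2020.

B. Sadeghi, R. Yu, and V. N. Boddeti. On the global optima of kernelized adversarial representation learning. In *ICCV*, 2019.

C. X. Wang, Y. Song, and W. P. Tay. Arbitrarily strong utility-privacy tradeoff in multi-agent systems. *IEEE Trans. Inf. Forensics Secur.*, 2021. arXiv:2001.05618.

## A RELATED WORK

**Local editing.** The model and the full-utility floor come from Anonymous (2027). Wang et al. (2021) study local compression and noise, characterize privacy at perfect utility, and treat the general tradeoff by alternating optimization. Joint linear erasure has closed-form and spectral solutions (Sadeghi et al., 2019; Belrose et al., 2023). The preprint arXiv:2612.44042 compares the distortion of separate and joint edits at zero linear leakage. We know of no earlier approximation guarantee or matching hardness result for the local floor at intermediate utility.

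**Convex relaxations.** For scalar blocks, the concave half of Eq. (5) is the covariance-splitting relaxation used in sensor selection (Liu et al., 2016). Convexifying Boolean problems by an extreme-eigenvalue shift goes back to Hammer & Rubin (1970). What we add is the pairing of two scales, its validity for matrix-valued and nonlinear edits, and the optimal conversion back to one scale. The mixture in Proposition 4 is a form of a known identity for determinantal sampling (Mutný et al., 2020).

**Hardness of approximation.** The label-cover subspace and its decoding in Lemma 5 are due to Guruswami et al. (2012) and Briët et al. (2015). The role of sign symmetry is familiar from nonnegative PCA (Montanari & Richard, 2016). Our contribution to the reduction is the federation of Theorem 6, which turns these ingredients into the full factor $\kappa$.

## B PROOFS OF THEORETICAL RESULTS

### B.1 Assumptions and Scope

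Inputs and the fixed parameters $\kappa,\alpha,\beta,\tau$ are rational. Algorithmic guarantees hold up to any additive tolerance, in time polynomial in the input length and the number of bits of accuracy. The supplied moments may be empirical or population moments. We do not analyze their sampling error.

The lower bounds and hardness results apply to CLEAVE's noiseless floor. The upper bound in Eq. (8) needs noise or time-sharing: a single scalar party has noiseless floor $1$ at every $\tau>0$, while $\lambda(\tau)=\tau$. Proposition 4 gives a guarantee for a single noiseless edit. Nothing here constrains nonlinear adapters paired with a nonlinear task read-out.

We repeatedly use the following form of least squares. The explained energy of a scalar target $z$ is the maximum of $2\,\mathrm{Cov}(X,z)-\mathrm{Var}(X)$ over linear combinations $X$ of the released features.

### B.2 Proof of Lemma 1 (Two Scales)

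**Lemma 1** (Two scales). *Eq. (5) holds on $\mathcal T$, so $u_1$ is concave and $\ell_\kappa$ is convex. For $1\le s\le\kappa$,*

$$
u_s(T)\ge\phi_{1/s}(u_1(T)),\qquad \ell_s(T)\le\phi_{\kappa/s}(\ell_\kappa(T)).
$$

*Proof.* The release in Eq. (4) has covariance at least $I$, so $Q_s$ is continuous on $\mathcal T$. For $T\succ0$,

$$
Q_s(T)=\big(\Sigma+s(T^{-1}-I)\big)^{-1}.
$$

In particular, $Q_1=(T^{-1}+G^2)^{-1}$ and $Q_\kappa=(\kappa T^{-1}-F^2)^{-1}$. The Woodbury identity gives

$$
Q_1=T-TG(I+GTG)^{-1}GT,\qquad \kappa Q_\kappa=T+TF(\kappa I-FTF)^{-1}FT .
$$

Since $\kappa I-FTF\succeq\Sigma\succ0$, both formulas extend smoothly to all of $\mathcal T$. Optimizing the quadratics in Eq. (5) over $r$ gives exactly these expressions.

For the inequalities, continuity lets us assume $T\succ0$. Let $r_i\ge0$ be the eigenvalues of $R=\Sigma^{-1/2}(T^{-1}-I)\Sigma^{-1/2}$. Then $\Sigma^{1/2}Q_s\Sigma^{1/2}=(I+sR)^{-1}$. Each of $u_s$ and $\ell_s$ is therefore an average of the numbers $1/(1+sr_i)$, with weights independent of $s$. Moreover,

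$$
\frac1{1+sr_i}=\phi_{1/s}\Big(\frac1{1+r_i}\Big)=\phi_{\kappa/s}\Big(\frac1{1+\kappa r_i}\Big).
$$

Apply Jensen's inequality to the convex $\phi_{1/s}$ and the concave $\phi_{\kappa/s}$. □

### B.3 Proof of Lemma 2 (Compression)

**Lemma 2** (Compression). *Every local edit has $Q=Q_1(T)$ for some $T\in\mathcal T$. Every local edit, time-shared or not, admits $T\in\mathcal T$, independent of $B$ and $C$, with $u\le u_1(T)$ and $\ell\ge\ell_\kappa(T)$. If $(H,y,Z)$ is Gaussian, the second statement also holds for general adapters.*

*Proof.* **An abstract bound.** Enlarge party $c$'s coordinate space to $\mathbb R^{d_c}\oplus\mathcal K_c$, with $\mathcal K_c$ a Hilbert space. On the sum of these spaces let $S=\Sigma\oplus\Sigma'$, where $I\preceq\Sigma'\preceq\kappa I$. Let $P$ be a direct sum of finite-rank orthogonal projectors, one per party. Its compression to $\mathbb R^d$ is a matrix $T\in\mathcal T$. For $b\in\mathbb R^d$ put

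$$
e(b)=\max_{w\in\mathrm{range}\,P}\ 2\langle w,b\rangle-\langle w,Sw\rangle .\tag{11}
$$

We claim that

$$
b^\top Q_\kappa(T)b\ \le\ e(b)\ \le\ b^\top Q_1(T)b,\tag{12}
$$

with equality on the right when $\Sigma'=I$.

Let $\bar w$ be the $\mathbb R^d$ component of $w$. For every $r$,

$$
\langle w,Sw\rangle\ge\|w\|^2+\|G\bar w\|^2\ge\|w\|^2+2\langle w,Gr\rangle-\|r\|^2.
$$

Hence $e(b)\le\|P(b-Gr)\|^2+\|r\|^2$, and minimizing over $r$ gives the upper bound by Eq. (5). If $\Sigma'=I$, the first inequality is an equality. The strictly concave–convex quadratic $2\langle w,b-Gr\rangle-\|w\|^2+\|r\|^2$ has a saddle point, so the upper bound is then attained.

Similarly,

$$
\langle w,Sw\rangle\le\kappa\|w\|^2-\|F\bar w\|^2\le\kappa\|w\|^2-2\langle w,Fr\rangle+\|r\|^2.
$$

Taking $w=P(b+Fr)/\kappa$ gives $e(b)\ge\kappa^{-1}\|P(b+Fr)\|^2-\|r\|^2$. Maximizing over $r$ proves Eq. (12).

**Local edits.** Write the noise as $N_c^{1/2}$ times a white vector, and let $\mathcal K_c$ hold the coefficients of that vector. Take $\Sigma'=I$, and let party $c$'s projector have as range the row space of $(A_c\ \ N_c^{1/2})$. Then $e(b)=b^\top Qb$, so $Q=Q_1(T)$. Summing Eq. (12) over the columns of $B$ and of $C$ gives the two inequalities.

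**Gaussian general adapters.** Generate each party's private randomness from an independent standard Gaussian, and append it to the block to form $X_c$. Write $X=L\xi$ with $\xi$ standard Gaussian and $LL^\top=\Sigma\oplus I$. Let $L_c$ be party $c$'s rows of $L$.

The normalized Hermite expansion in $\xi$ maps a centered function $f_c(X_c)$ linearly to tensors $a_{c,k}\in(\mathrm{range}\,L_c^\top)^{\otimes k}$, $k\ge1$, and preserves inner products. Since $L_c^\top$ is injective, $a_{c,k}=(L_c^\top\otimes I)w_{c,k}$ for a unique $w_{c,k}$. Stacking these over $c$ gives

$$
\mathrm{Var}\Big(\sum_cf_c\Big)=\sum_{k\ge1}\big\langle w_k,(LL^\top\otimes I)w_k\big\rangle .
$$

A coordinate of $y$ or $Z$ is linear in $H$ up to independent noise. Its covariance with $\sum_cf_c$ thus involves only the $H$-coordinates of $w_1$. Place all other coordinates of the $w_{c,k}$ in $\mathcal K_c$. The variance is then $\langle w,(\Sigma\oplus\Sigma')w\rangle$ with $I\preceq\Sigma'\preceq\kappa I$. Each party's centered outputs span a subspace of its own enlarged space, so Eq. (12) applies.

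**Time-sharing.** Average $T$ over the coin, and use the concavity of $u_1$ and the convexity of $\ell_\kappa$. □

### B.4 Proof of Theorem 3 (Certified Editing)

**Theorem 3** (Certified editing). *Consider a $\kappa$-conditioned federation and $\tau\in[0,1]$.*

1. *Every local edit with $u\ge\tau$, time-shared or not, has $\ell\ge\lambda(\tau)$.*
2. *A solution of Eq. (6) gives Eqs. (7) and (8).*
3. *Eq. (9) holds for every $(T,\nu)$. If $\tau<1$, it is an equality for some pair.*
4. *If $(H,y,Z)$ is Gaussian, part 1 holds for general adapters. Parts 1 and 2 then also hold with leakage measured by the best measurable decoder under squared error.*

*Proof.* Part 1 follows from Lemma 2. Part 2 follows from Lemma 1, part 1 and the monotonicity of $\phi_\gamma$.

For part 3, weak duality gives $\lambda(\tau)\ge\min_{\mathcal T}J$. Convexity gives $J(T')\ge J(T)+\mathrm{Tr}\,\Gamma(T'-T)$. The minimum of $\mathrm{Tr}(\Gamma T')$ over $\mathcal T$ is the sum of the negative eigenvalues of $\Gamma$, which proves Eq. (9). If $\tau<1$, then $u_1(I)>\tau$, and Slater's condition supplies $\nu$ with $\min J=\lambda(\tau)$. A minimizer of $J$ also minimizes its linearization, giving equality.

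For part 4, Lemma 2 covers general adapters, and enlarging the decoder class can only increase the explained energy. Both $H$ and the release in Eq. (4) are jointly Gaussian with $Z$, so their optimal decoders are linear. □

### B.5 Proof of Proposition 4 (Removing the Noise)

**Proposition 4** (Removing the noise). *The matrix $Q$ of a local edit is a convex combination of those of noiseless edits. For every $\nu\ge0$, one can find in polynomial time a noiseless edit whose cost $\ell+\nu(1-u)$ is at most $\sqrt\kappa$ times the least cost of any local edit.*

*Proof.* Write $Q=Q_1(T)$ and diagonalize $T$ within each block. The edit then adds independent noise of variance $n_i\in[0,\infty]$ to each coordinate, where $\infty$ means dropping it. Fix all variances except $n_i$, and let $Q^0$ be the matrix at $n_i=0$. The Sherman–Morrison formula gives

$$
Q=Q^0-\frac{n_i}{1+n_iQ^0_{ii}}\,Q^0e_ie_i^\top Q^0 .
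$$

This lies on the segment between the matrices at $n_i=0$ and $n_i=\infty$. Repeating over the coordinates proves the first claim. Choosing the cheaper endpoint at each step never increases the cost.

Now let $T$ minimize the convex function $\ell_\kappa+\nu(1-u_1)$. By Lemma 2, its value is at most the least cost. Lemma 1 and the identity $1-\phi_{1/s}(x)=\phi_s(1-x)$ show that the edit $(T,\sqrt\kappa)$ costs at most $\sqrt\kappa$ times this value. Round it as above. □

### B.6 Proof of Lemma 5 (Hard Subspaces)

We use smooth label cover (Guruswami et al., 2012), as stated by Briët et al. (2015, Theorem 2.1). An instance is a regular graph $(V,E)$ with maps $\pi_{ev}:[n]\to[k]$ for each edge $e$ and endpoint $v$. A labeling satisfies an edge if the images of its two labels agree.

For all $\zeta,\gamma_0>0$ there are constants $n,k$, and a constant $t_0$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\zeta$ fraction of the edges, even when:

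- each $\pi_{ev}$ has fibers of size at most $t_0$;
- for each $v$ and $i\ne j$, $\Pr_{e\ni v}[\pi_{ev}(i)=\pi_{ev}(j)]\le\gamma_0$;
- each vertex set of density $\theta$ spans at least a $\theta^2/2$ fraction of the edges.

In this subsection and the next, norms and inner products of functions use the uniform probability measure.

**Lemma 5** (Hard subspaces). *Let $1/p\ge2$ be an integer and $0<\eta<1$. Given a finite set $\Omega$ and a rational orthogonal projector $K$ on $L^2(\Omega)$ with $K1=0$, it is NP-hard to distinguish:*

- *YES: some $x:\Omega\to\{0,1\}$ has $\mathbb Ex=p$ and $Kx=x-p$.*
- *NO: for every $f$ with $\|f\|\le1$ there is $g$ with*

$$
0\le g\le|f|,\qquad \mathbb Eg\ge\mathbb Ef-\eta,\qquad \|Kg\|\le\|(I-K)f\|+\eta .\tag{13}
$$

*Proof.* Put $\delta=\eta\sqrt p/6$. Choose $\zeta=\delta^{12}/1024$, which fixes $t_0$. Then choose $\gamma_0$ with $\gamma_0(16t_0^2/\delta^4)^2\le\delta^4/4$.

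Let $\mathcal A$ be the space of families $a=(a_v)_{v\in V}$, $a_v\in\mathbb R^n$, such that

$$
\sum_{i\in\pi_{ev}^{-1}(j)}a_v(i)=\sum_{i\in\pi_{ev'}^{-1}(j)}a_{v'}(i)\qquad\text{for all }e=(v,v'),\ j\in[k].
$$

Let $\Omega=V\times[1/p]^n$. Let $x_i$ indicate that the $i$-th coordinate of the second factor equals $1$, and put $\tilde x_i=(x_i-p)/\sqrt{p(1-p)}$. The function $f_a=\sum_ia_v(i)\tilde x_i$ has mean zero and $\|f_a\|^2=\mathbb E_v\|a_v\|_2^2$. Let $K$ project onto $\{f_a:a\in\mathcal A\}$. This space has a rational basis, so $K$ is rational and computable in polynomial time.

**YES case.** For a satisfying labeling $i(v)$, the family $a_v=e_{i(v)}$ lies in $\mathcal A$. Take $x=x_{i(v)}$.

**NO case, step 1: few vertices have a large coefficient.** Let $a\in\mathcal A$ have $\|f_a\|\le1$. Call $v$ *good* if $\|a_v\|_\infty\le\delta$. We show that at most a $2\delta^2$ fraction of vertices are not good.

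Otherwise, by Markov's inequality, the set $V_0$ of non-good vertices with $\|a_v\|_2\le1/\delta$ has density at least $\delta^2$. It spans at least a $\delta^4/2$ fraction of the edges. For $v\in V_0$ define

$$
\Lambda_v=\{i:|a_v(i)|\ge\delta/4\},\qquad \Lambda'_v=\{i:|a_v(i)|\ge\delta/(4t_0)\}.
$$

Their sizes are at most $16/\delta^4$ and $16t_0^2/\delta^4$. By regularity and the choice of $\gamma_0$, at least a $\delta^4/4$ fraction of all edges lie in $V_0$ and have both maps injective on the respective sets $\Lambda'$.

On such an edge $(v,v')$, take $i$ with $|a_v(i)|>\delta$. The sum over its fiber has modulus at least $3\delta/4$, and so does the matching sum at $v'$. That fiber contains at most one element of $\Lambda'_{v'}$, and its other elements contribute at most $\delta/4$. It therefore contains an element of $\Lambda_{v'}$. Uniformly random labels from the lists $\Lambda_v$ satisfy, in expectation, at least a fraction $(\delta^4/4)(\delta^4/16)^2=\zeta$ of the edges. This is a contradiction.

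**Step 2: absolute values have a small linear part.** For $b\in\mathbb R^n$ with $\|b\|_\infty\le\delta$, put $S=\sum_ib_i\tilde x_i$. We claim that

$$
\sum_i\big(\mathbb E[|S|\tilde x_i]\big)^2\le36\delta^2/p=\eta^2.\tag{14}
$$

If $\|b\|_2<2\delta$, this is Bessel's inequality. Otherwise $S_i=S-b_i\tilde x_i$ has standard deviation $\sigma_i\ge\|b\|_2/2$.

For any function $h$, $\mathbb E[h(\tilde x_i)\tilde x_i]$ is the slope of the chord of $h$ between the two values of $\tilde x_i$. Both values have modulus at most $p^{-1/2}$. Taking $h(z)=\mathbb E|S_i+b_iz|$ gives

$$
\big|\mathbb E[|S|\tilde x_i]\big|\le|b_i|\sup_{|z|\le\delta/\sqrt p}\big|\mathbb E\,\mathrm{sign}(S_i+z)\big|.
$$

The Berry–Esseen theorem bounds the Kolmogorov distance of $S_i/\sigma_i$ from the standard normal law by $\sum_{j\ne i}\mathbb E|b_j\tilde x_j|^3/\sigma_i^3\le\delta/(\sqrt p\,\sigma_i)$. The supremum is therefore at most $3\delta/(\sqrt p\,\sigma_i)\le6\delta/(\sqrt p\,\|b\|_2)$. Squaring and summing proves Eq. (14).

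**Step 3: constructing $g$.** Given $f$, write $Kf=f_a$ and put $g=|f|\,1_{\rm good}$. Step 1 and Cauchy–Schwarz give $\mathbb Eg\ge\mathbb E|f|-\sqrt2\delta\ge\mathbb Ef-\eta$.

The range of $K$ consists of functions that are linear in the $\tilde x_i$ at each vertex. Step 2 thus gives $\|K(|f_a|1_{\rm good})\|\le\eta$. Finally,

$$
\big\|g-|f_a|1_{\rm good}\big\|\le\|f-f_a\|=\|(I-K)f\|.
$$

The triangle inequality completes Eq. (13). □

### B.7 Proof of Theorem 6 (Leakage Gap)

**Theorem 6** (Leakage gap). *Fix $\kappa>1$, and $p,\eta$ as in Lemma 5. Consider $\kappa$-conditioned Gaussian federations with one coordinate per party, and with label and footprint of a constant dimension $q=q(\kappa,\eta)$. It is NP-hard to distinguish:*

- *YES: some noiseless edit has $u\ge\phi_\kappa(p)$ and $\ell\le\phi_{1/\kappa}(p)$.*
- *NO: every general adapter, time-shared or not, has $\ell\ge u/\kappa-6\kappa\eta$.*

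*Proof.* **Construction.** Choose $q\ge1/\eta$ so large that $\vartheta=(\kappa-1)^2q4^{-q}\le\eta/2$. Take $(\Omega,K)$ from Lemma 5, and create one party for each point of $\Omega\times\{\pm1\}^{2q}$. Vectors in $\mathbb R^d$ are functions on this set. Normalizing their inner product does not affect the ratios in Eq. (1).

Call the sign coordinates $\psi_1,\dots,\psi_q,\chi_1,\dots,\chi_q$. For a product $\chi$ of sign coordinates, let $w^\chi\in L^2(\Omega)$ be the average of $w\chi$ over the signs. Define the orthogonal projector

$$
\Pi w=\sum_{j=1}^q\psi_j\,(I-K)w^{\psi_j}+\sum_{j=1}^q\chi_j\,Kw^{\chi_j},
$$

and set $\Sigma=I+(\kappa-1)\Pi$. Let $B$ have columns $\psi_j$ and $C$ have columns $\chi_j$. These moments are realized by $H\sim\mathcal N(0,\Sigma)$, $y=B^\top\Sigma^{-1}H$ and $Z=C^\top\Sigma^{-1}H$.

Since $K1=0$, we have $\Pi\psi_j=\psi_j$ and $\Pi\chi_j=0$. Hence

$$
u=\frac\kappa q\sum_j\langle\psi_j,Q\psi_j\rangle,\qquad \ell=\frac1q\sum_j\langle\chi_j,Q\chi_j\rangle .
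$$

By Lemma 2, a local edit has $Q=Q_1(\mathrm{diag}\,t)$ for a function $t$ with values in $[0,1]$. It adds noise of variance $1/t-1$, so

$$
\langle b,Qb\rangle=\max_w\ 2\langle w,b\rangle-\mathbb E[w^2/t]-(\kappa-1)\|\Pi w\|^2.\tag{15}
$$

Here $w$ must vanish wherever $t$ does, and $0/0=0$.

**YES case.** Take $t=x$, which is equivalent to a noiseless edit. For $b=\psi_j$, use $w=\mu x\psi_j$ with a scalar $\mu$. Since $(I-K)x=p$, the objective is $2\mu p-\mu^2p-(\kappa-1)\mu^2p^2$. Its maximum is $p/(1+(\kappa-1)p)$, so $u\ge\phi_\kappa(p)$.

For $b=\chi_j$ and any admissible $w$, put $f=w^{\chi_j}$ and $\mu=\mathbb Ef=\langle w,b\rangle$. The function $f$ vanishes where $x=0$. Therefore

$$
\|w\|^2\ge\|f\|^2\ge\frac{\mu^2}p,\qquad
\|\Pi w\|^2\ge\|Kf\|^2\ge\frac{\langle f,x-p\rangle^2}{p(1-p)}=\frac{(1-p)\mu^2}{p}.
$$

Maximizing over $\mu$ gives $\ell\le p/(1+(\kappa-1)(1-p))=\phi_{1/\kappa}(p)$.

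**NO case: the task's best read-out.** Fix $t$, and let $\bar t\in L^2(\Omega)$ be its average over the signs. For $f=w^{\psi_j}$, Cauchy–Schwarz gives $\mathbb E[f^2/\bar t]\le\mathbb E[w^2/t]$. Also $\|(I-K)f\|\le\|\Pi w\|$. Hence

$$
u/\kappa\le M:=\max_f\ 2\,\mathbb Ef-\mathbb E[f^2/\bar t]-(\kappa-1)\|(I-K)f\|^2,
$$

where $f$ vanishes wherever $\bar t$ does. Let $f$ be a maximizer. Stationarity under scaling gives $\mathbb Ef=\mathbb E[f^2/\bar t]+(\kappa-1)\|(I-K)f\|^2$. Thus

$$
\|f\|^2\le\mathbb E[f^2/\bar t]\le\mathbb Ef\le\|f\|,
$$

and all four quantities are at most $1$.

**NO case: the attack.** Take $g$ from Eq. (13), and put $h=tg/\bar t$ and $w_j=h\chi_j$. Then

$$
w_j^{\chi_j}=g,\qquad \langle w_j,\chi_j\rangle=\mathbb Eg,\qquad 
\|h\|^2\le\mathbb E[w_j^2/t]=\mathbb E[g^2/\bar t]\le\mathbb E[f^2/\bar t]\le1 .
$$

The other coefficients entering $\Pi w_j$ are $h^{\chi_j\chi_i}$ for $i\ne j$, and $h^{\chi_j\psi_i}$ for all $i$. As $j$ varies, each of these characters occurs at most twice. Parseval's identity therefore gives

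$$
\frac1q\sum_j\|\Pi w_j\|^2\le\|Kg\|^2+\frac2q\le\|(I-K)f\|^2+5\eta .
$$

Substitute $w_j$ into Eq. (15) with $b=\chi_j$, and average over $j$:

$$
\ell\ge M-2\eta-5(\kappa-1)\eta\ge u/\kappa-5\kappa\eta .\tag{16}
$$

**NO case: general adapters.** Write each centered output of party $c$ as a multiple of $H_c$ plus a residual $n_c$ uncorrelated with $H_c$. Since $\mathbb E[H\mid H_c]$ is linear, $n_c$ is uncorrelated with all of $H$.

Let $\rho_{cc'}$ be the correlation of $H_c$ and $H_{c'}$. After averaging over private randomness, residuals contain only Hermite terms of degree at least two. Hence $|\mathbb E[n_cn_{c'}]|\le\rho_{cc'}^2\|n_c\|_{L^2}\|n_{c'}\|_{L^2}$ for $c\ne c'$. Since $\Pi$ is a projector with diagonal entries $q4^{-q}$,

$$
\sum_{c'\ne c}\rho_{cc'}^2\le(\kappa-1)^2\sum_{c'}\Pi_{cc'}^2=\vartheta .
$$

The adapter is thus an instance of Eq. (11), with $\mathcal K_c$ the space of residuals and $(1-\vartheta)I\preceq\Sigma'\preceq(1+\vartheta)I$. Replacing $\Sigma'$ by $I$ multiplies each explained energy by a factor in $[1-\vartheta,1+\vartheta]$. It therefore changes $u$ and $\ell$ by at most $\vartheta$ each. By the equality case of Eq. (12), the new values belong to a local edit and obey Eq. (16).

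Since $2\vartheta\le\eta$, the claimed inequality follows. It is affine in $(u,\ell)$, so it survives time-sharing. □

### B.8 Proof of Theorem 7 (Exact Threshold)

**Theorem 7** (Exact threshold). *Fix $\kappa>1$ and $\alpha,\beta\ge1$. Consider $\kappa$-conditioned federations with any number of parties.*

1. *If $\alpha\beta\ge\kappa$, there is a polynomial-time $(\alpha,\beta)$-solver.*
2. *If $\alpha\beta<\kappa$, there is none unless P = NP.*
3. *If $\beta<\kappa$ and $0<\tau<1$, there is $\varepsilon_0>0$ for which it is NP-hard to distinguish $\varepsilon(\tau)\le\varepsilon_0$ from $\varepsilon(\tau)>\beta\varepsilon_0$. The same holds, on Gaussian instances, for the floors over noiseless edits, time-shared edits and general adapters, against linear or arbitrary decoders.*
4. *Unless NP = coNP, for such $\beta$ and $\tau$, no system of sound, polynomial-size, polynomial-time checkable lower bounds always reaches $\varepsilon(\tau)/\beta$.*

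*Proof.* **Part 1.** Minimize $\max\{\tau-u_1(T),\ \ell_\kappa(T)-\varepsilon\}$ over $\mathcal T$. By Lemma 2, the minimum is at most zero. The formulas in Lemma 1 show that this function is convex, efficiently computable and Lipschitz with a constant polynomial in $\kappa$. The ellipsoid method therefore applies (Grötschel et al., 1988). Return the edit $(T,\min\{\alpha,\kappa\})$ and use Lemma 1.

**Part 2.** As $p\to0$,

$$
\Delta:=\kappa^{-1}\phi_{\kappa/\alpha}(p)-\phi_{\beta/\kappa}(p)=\Big(\frac1\alpha-\frac\beta\kappa\Big)p+O(p^2).
$$

Fix $p$ with $\Delta>0$, and then $\eta<\Delta/(12\kappa)$. On an instance of Theorem 6, run the solver for its allotted time on the request $(\phi_\kappa(p),\phi_{1/\kappa}(p))$, with tolerance $\Delta/4$.

In the YES case it returns an edit with $u/\kappa-\ell\ge\Delta/2$. In the NO case no such edit exists. Evaluating Eq. (1) on the output decides which case holds.

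**Part 3.** Put $\varepsilon_0=\phi_{1/\kappa}(p)$. Choose $p$ and then $\eta$ so small that

$$
\phi_\kappa(p)<\tau,\qquad \phi_\kappa(p)/\kappa-6\kappa\eta>\beta\varepsilon_0 .
$$

Add a party holding an independent standard Gaussian, and add label coordinates that are multiples of it. Weight them so that the original labels carry the share $\mu=(1-\tau)/(1-\phi_\kappa(p))$ of the predictable label energy. Four coordinates keep the entries rational, since every positive rational is a sum of four rational squares.

The new utility is at most $1-\mu+\mu u$, with equality if the new party keeps its coordinate. Leakage is unchanged. Utility $\tau$ thus corresponds to $u\ge\phi_\kappa(p)$, and Theorem 6 applies. Its YES edit has a Gaussian release, and its NO attack is linear, so the gap holds for both decoder classes.

**Part 4.** Such a lower bound would exceed $\varepsilon_0$ on every NO instance of part 3, and could do so on no YES instance. This would place the complement of an NP-complete language in NP. □

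### B.9 Proof of Theorem 8 (Scalar Targets)

**Theorem 8** (Scalar targets). *There is an absolute constant $c_0>0$ with the following property. Fix a rational $0<\delta<c_0/5$. Consider $\delta^{-2}$-conditioned federations with scalar blocks, label and footprint, in which a joint editor attains $u=1$ and $\ell=0$. It is NP-hard to distinguish:*

- *YES: some noiseless edit has $1-u\le2\delta$ and $\ell\le3\delta$.*
- *NO: every local edit, time-shared or not, has $\ell+(1-u)\ge c_0$.*

*In particular, the factor $\sqrt\kappa$ in Proposition 4 is optimal up to a constant unless P = NP.*

*Proof.* Consider formulas with three literals per clause and at most five occurrences of each variable. For some $\gamma_1>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a $\gamma_1$ fraction of the clauses (Feige, 1998). Repeatedly eliminating pure literals preserves this gap, so assume that every variable occurs with both signs. Let there be $M$ clauses, and let $O$ be the set of $3M$ occurrences.

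**Construction.** On $\mathbb R^O$, let $\Pi_1$ project onto vectors that are constant on each clause. For each variable, form the vector equal to $+1$ on its positive occurrences, $-1$ on its negative occurrences and $0$ elsewhere. Let $\Pi_2$ project onto the orthogonal complement of these vectors.

Create two parties per occurrence. Let $\Sigma$ act on vectors $(w,w)$ as $\Pi_1+\delta(I-\Pi_1)$, and on vectors $(w,-w)$ as $\Pi_2+\delta^{-1}(I-\Pi_2)$. Its spectrum lies in $[\delta,\delta^{-1}]$, and

$$
\Sigma\succeq\Pi_1\oplus\Pi_1,\qquad \Sigma^{-1}\succeq\Pi_2\oplus\Pi_2 .\tag{17}
$$

Set $B=\frac13(\mathbf 1,\mathbf 1)$ and $C=\frac12(\mathbf 1,-\mathbf 1)$. Then $\Sigma B=B$ and $B^\top C=0$, so releasing $B^\top H$ gives $u=1$ and $\ell=0$.

If a vector $z\in\mathbb R^O$ equals $\frac12$ on two opposite occurrences of a variable, that variable contributes at least $\frac12$ to $\|\Pi_2z\|_2^2$. There are at least $3M/5$ variables. Hence

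$$
B^\top\Sigma^{-1}B=\tfrac23M,\qquad \tfrac35M\le C^\top\Sigma^{-1}C\le\tfrac32M .
$$

A noiseless edit keeps a set $S$ of coordinates. By least squares and the Schur complement formula, its lost label energy and its leaked energy are, respectively,

$$
\min_{w=0\text{ off }S}(w-B)^\top\Sigma(w-B),\qquad \min_{z=0\text{ on }S}(C-z)^\top\Sigma^{-1}(C-z).
$$

**YES case.** Keep both copies of all true occurrences. Let $a$ indicate one true occurrence per clause, and let $a'$ indicate all false occurrences. Then $\Pi_1(a-\frac13\mathbf 1)=0$ and $\Pi_2(a'-\frac12\mathbf 1)=0$. The choices $w=(a,a)$ and $z=(a',-a')$ cost $\frac43\delta M$ and $\frac32\delta M$. Dividing by the totals gives the stated bounds.

**NO case.** In the first copy, let $k_1$ clauses have no kept occurrence, and let $k_2$ variables have kept occurrences of both signs. Eq. (17) bounds the two energies below by $k_1/3$ and $k_2/2$. Thus $1-u\ge k_1/(2M)$ and $\ell\ge k_2/(3M)$.

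Assign each remaining variable in agreement with its kept occurrences. At most $k_1+5k_2$ clauses are violated, so

$$
\ell+(1-u)\ge\frac{k_1+5k_2}{15M}\ge\frac{\gamma_1}{15}=:c_0 .
$$

Proposition 4 extends this bound to noisy edits, and averaging extends it to time-sharing. The ratio between the two cases is at least $c_0/(5\delta)=c_0\sqrt\kappa/5$. □
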